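# The Tradeoff between Approximation Ratio and Run-Time in Proper Agnostic Learning of Functions of Halfspaces under Gaussian Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the approximation ratio governs the cost of agnostically learning Boolean functions of $K$ halfspaces when the marginal is the standard Gaussian on $\mathbb R^d$. For $\alpha>1$, put
$$m_*=\max\{K,\ K^2/\ln\alpha,\ K^2/\ln^2\alpha\}.$$
We give a proper learner with error $\alpha\cdot\mathrm{OPT}+\varepsilon$ and run-time $d^{O(m_*\log^2(2m_*))}+2^{\mathrm{poly}(K/\varepsilon)}$. For $K\ge2$, small enough $\varepsilon$ and large $d$, we show that every statistical query learner with this guarantee, proper or not, has complexity $d^{\Omega(m_*)}$. The two exponents agree up to a squared logarithm at every ratio.

For ratio $1+c$, the best previous exponent independent of $\varepsilon$ was $\widetilde O(K^5/c^4)$, achieved by an improper learner. Ours is $\widetilde O(K^2/c^2)$. For large ratios our exponent falls below $K^2$, where the class has no polynomial approximators, and it reaches $\widetilde O(K)$ at ratio $e^K$. The main step is a moment-matching theorem that remains nontrivial with far fewer than $K^2$ moments.

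## 1 Introduction

This paper concerns the cost of fitting a Boolean function of $K$ halfspaces to arbitrarily labeled Gaussian data. Tikhonov and Vasilyan [TV26] showed that a function within $\varepsilon$ of the best can be found in time $d^{O(K^2\log(1/\varepsilon)/\varepsilon^2)}+(K/\varepsilon)^{O(K^3/\varepsilon^{2.5})}$. We ask how much of this exponent can be saved by accepting a multiplicative approximation.

**Definition 1.1 (Approximate Proper Agnostic Learning).** Let $\mathcal C_K$ be the class of Boolean functions of $K$ halfspaces. Let $D$ be a distribution on $\mathbb R^d\times\{\pm1\}$, and write $\mathrm{err}_D(h)=\Pr_{(x,y)\sim D}[h(x)\ne y]$. A learner has *ratio* $\alpha$ and *accuracy* $\varepsilon$ if, from i.i.d. samples, it finds with high probability a hypothesis $h$ with
$$\mathrm{err}_D(h)\le\alpha\cdot\mathrm{OPT}_K+\varepsilon,\qquad \mathrm{OPT}_K:=\inf_{f\in\mathcal C_K}\mathrm{err}_D(f).$$
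It is *proper* if $h\in\mathcal C_K$.

Throughout, the $x$-marginal of $D$ is $\mathcal N(0,I_d)$. Up to logarithmic factors, and with lower bounds in the statistical query (SQ) model, the right exponent of $d$ turns out to be
$$m_*=m_*(\alpha):=\max\Big\{K,\ \frac{K^2}{\ln\alpha},\ \frac{K^2}{\ln^2\alpha}\Big\}.$$
Table 1 lists the two main regimes.

| Ratio | This work (proper) | Prior best | SQ lower bound (Theorem 1.3) |
|---|---|---|---|
| $\alpha=1+c$, $0<c\le1$ | $\widetilde O(K^2/c^2)$ | $\widetilde O(K^5/c^4)$, improper [DIKM26]; $\widetilde O(K^2/\varepsilon^2)$, proper [TV26] | $\Omega(K^2/c^2)$ |
| $2\le\alpha\le e^K$ | $O(K^2\log^2K/\log\alpha)$ | $\widetilde O(K^5)$, improper [DIKM26]; $\widetilde O(K^2/\varepsilon^2)$, proper [TV26] | $\Omega(K^2/\log\alpha)$ |

*Table 1: Exponent of $d$ for learning $\mathcal C_K$, $K\ge2$, under Gaussian marginals. Terms independent of $d$ are omitted.*

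For example, suppose an adversary corrupts a $2^{-\sqrt K}$ fraction of the labels. Then error $2^{-0.99\sqrt K}+\varepsilon$ can be reached with exponent $\widetilde O(K^{3/2})$.

**Comparison with improper learning algorithms.** Polynomial regression has exponent $\widetilde O(K^2/\varepsilon^2)$ [KKMS08, KOS08, PSW26]. The quadratic dependence on $K$ goes back to [KOS04]. It is forced on any argument that approximates the target by a polynomial, because some functions in $\mathcal C_K$ have no nontrivial $L_1$ approximation of degree $o(K^2)$. To our knowledge, no earlier agnostic guarantee for $\mathcal C_K$ had a subquadratic exponent.

The learners of [DKM26, DIKM26] reach ratio $1+c$ with exponents $\exp(O((K/c)^4))$ and $\widetilde O(K^5/c^4)$, respectively. They have two advantages over ours: they allow more general marginals, and for fixed $K$ and $c$ they are quasi-polynomial in $1/\varepsilon$.

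**Comparison to computational hardness results.** The SQ bounds of [DKPZ21, DIKM26] concern ratios near one. Ours covers all ratios. Since it also applies to improper learners, no SQ learner can improve our exponent by more than a factor $O(\log^2(2m_*))$ by giving up properness.

### 1.1 Our Contributions

**Theorem 1.2 (Proper learning at every ratio).** Let $K\ge1$, $\alpha>1$ and $\varepsilon,\delta\in(0,1/2)$, and let $D$ have $x$-marginal $\mathcal N(0,I_d)$. There is an algorithm with sample size and run-time
$$\Big(d^{O(m_*\log^2(2m_*))}+2^{\mathrm{poly}(K/\varepsilon)}\Big)\log(1/\delta)$$
that, with probability at least $1-\delta$, returns $h\in\mathcal C_K$ with $\mathrm{err}_D(h)\le\alpha\cdot\mathrm{OPT}_K+\varepsilon$.

At $\alpha=1+\varepsilon$ this gives the exponent of [TV26] up to logarithmic factors, with a larger additive term.

**Theorem 1.3 (Lower bound).** Let $K\ge2$, $\alpha>1$ and $\varepsilon\le\min\{\ln\alpha,1\}/12$, and let $d$ be large enough in terms of $K$ and $\alpha$. Suppose an SQ algorithm, proper or not, reaches error $\alpha\cdot\mathrm{OPT}_K+\varepsilon$ with probability $2/3$ for every $D$ with $x$-marginal $\mathcal N(0,I_d)$. Then it makes $d^{\Omega(m_*)}$ queries or uses tolerance $d^{-\Omega(m_*)}$.

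The upper bound rests on the following statement about moments.

**Theorem 1.4 (Overlap of sign patterns).** There is an absolute constant $C$ with the following property. Let $K\ge1$ and $\alpha>1$. Let $\mu,\mu'$ be distributions on $\mathbb R^d$ whose moments agree with those of $\mathcal N(0,I_d)$ up to degree $Cm_*\ln^2(2m_*)$. Then for any halfspaces $h_1,\dots,h_K$, the laws of $(h_1(x),\dots,h_K(x))$ under $\mu$ and $\mu'$ are at total variation distance at most $1-1/\alpha$.

For $\alpha$ near one, this says that $\widetilde O(K^2/c^2)$ Gaussian moments fool $\mathcal C_K$ with error $c$. With $o(K^2)$ moments, fooling is impossible. The theorem shows that with $m=\widetilde\Omega(K)$ moments in that range, the two laws still share mass $\exp(-\widetilde O(K^2/m))$.

### 1.2 Algorithm overview

The learner of [TV26] finds a subspace $V$ from the gradients of a polynomial fitted to the labels. Its analysis shows that the optimal classifier loses little when its input is resampled outside $V$. We keep this resampling argument, but our polynomial has too low a degree to approximate the classifier.

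We therefore grow $V$ in rounds, as in [DIKZ25]. Each round conditions on a slightly noisy copy of the projection onto $V$. It then adds the directions that influence the conditional moments of the labels up to degree $m=\widetilde O(m_*)$. In some round, the remaining parts of the optimal normals have almost no influence. Along those parts, the positive and the negative examples then both nearly match $m$ Gaussian moments. By the overlap theorem, the optimal classifier cannot separate them well, so resampling multiplies its error by at most $\alpha$.

> **Algorithm 1: Approximate Proper Learner for Functions of Halfspaces**
>
> **Input:** $K,\alpha,\varepsilon,\delta$ with $1+\varepsilon\le\alpha\le e^K$, and samples from $D$. The degree $m(\cdot)$ and the matrix $\mathbf M(V)$ are defined in Section 2.
>
> 1. Set $m\gets m(\frac{1+\alpha}2)$, $\ \sigma\gets\varepsilon^2/m^4$ and $\eta\gets(\varepsilon\sigma e^{-2m}/20)^2$.
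> 2. Set $\theta\gets\eta/(12K)$, $\ N\gets\lceil4mK/\eta\rceil$ and $V_0\gets\{0\}$.
> 3. For $t=0,\dots,N-1$:
>    - Estimate $\mathbf M(V_t)$ to within $\theta$ in operator norm, using Lemma 4.3.
>    - Let $U_t$ be the span of the eigenvectors of the estimate with eigenvalue at least $2\theta$.
>    - Set $V_{t+1}\gets V_t+U_t$.
> 4. Run the learner of Fact 4.1 on samples $(x_{V_N},y)$ with accuracy $\varepsilon/2$, and return its output.

The exponent comes from the following geometry. Let $\ell_i(x)$ be the signed distance from $x$ to the $i$th hyperplane. Finding all $K$ signs from measurements with unit Gaussian noise takes about
$$S(x):=\sum_i\ell_i(x)^{-2}$$
measurements. The posterior of $x$ is then a Gaussian concentrated in one cell of the arrangement. We show that $\widetilde O(S(x)+K)$ moments force a distribution to put mass where this posterior lies.

A typical point can have $S(x)$ of order $K^2$. However, in every arrangement, a $1/\alpha$ fraction of the points have $S(x)=O(m_*)$. This follows from the method recently used to solve the strong polarization problem.

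### 1.3 Related Work

**Dimension reduction.** Influence matrices and resampling were used for proper agnostic learning in [DKKTZ21, TV26]. Growing a subspace from conditional moments is the framework of [DIKZ25]. Our subspace has dimension exponential in $m$, so gridding it would take doubly exponential time. Conditioning on a noisy copy, and calling [TV26] at the end, avoids this.

**Moment matching.** Fooling results for functions of halfspaces, with larger powers of $K$, appear in [DKN10, GOWZ10]; see also the sandwiching bounds used in [DIKM26]. A bound of $\widetilde O(K^2/c^2)$ moments was recently proved for polynomial threshold functions of degree $K$ [PTF27], which include the parity of $K$ halfspaces. All of these results concern small error. Our truncation of frequencies is in the spirit of [DKN10]. Our decomposition into Gaussian posteriors is a discrete form of stochastic localization [Eld13].

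**Polarization.** Martínez and Ortega-Moreno [MO26a] proved the strong polarization conjecture using the Euler–Jacobi formula. Ouimet and Greaves [OG26] then proved the Gaussian product inequality, which [MO26b] extended to completely monotone functions. Lemma 3.1 and its method of proof belong to this line of work. We include a proof because we need hyperplanes that miss the origin.

## 2 Notation

We write $\gamma$ for the standard Gaussian measure, $\|\cdot\|_p$ for the $L_p(\gamma)$ norm, $|x|$ for the Euclidean norm, and $x_V$ for the projection onto a subspace $V$. Run-times count real arithmetic operations, with exact eigendecompositions.

Each $f\in\mathcal C_K$ is a Boolean function of the signs of $\ell_i(x)=\langle w_i,x\rangle+t_i$, $i\le K$. We take $|w_i|=1$, since constant halfspaces can be absorbed into the Boolean function. The subclass $\mathcal C_{K,V}$ uses only constants and halfspaces with normals in $V$.

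Let $m(\alpha)$ be the least even integer above $C_1m_*\ln^2(2m_*)$, where $C_1$ is a large absolute constant. In particular $m(\alpha)\ge10^4K$. A probability measure $\mu$ is *$m$-matching* if
$$\Big|\int q\,d\mu-\int q\,d\gamma\Big|\le e^{-2m}\|q\|_2\qquad\text{for all polynomials }q\text{ of degree at most }m.$$

Let $\rho=\sqrt{1-\sigma^2}$. Given $V$, expand $\mathbb E[y\mid x]=\sum_{I,J}c_{IJ}H_I(x_V)H_J(x_{V^\perp})$ in normalized Hermite polynomials, and define
$$P_V:=\sum_I\sum_{|J|\le m}\rho^{|I|}c_{IJ}H_I(x_V)H_J(x_{V^\perp}),\qquad \mathbf M(V):=\mathbb E\big[(\nabla P_V)_{V^\perp}(\nabla P_V)_{V^\perp}^{\top}\big].$$
Neither depends on the orthonormal bases chosen for $V$ and $V^\perp$. Since $\partial_jH_J=\sqrt{J_j}\,H_{J-e_j}$ and $\sum c_{IJ}^2\le1$, we have $\operatorname{tr}\mathbf M(V)\le m$.

## 3 Moment Matching on the Cells of an Arrangement

We use two analytic tools. The first bounds the Laplace transform of $S$.

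**Lemma 3.1 (Gaussian polarization).** Let $\ell_1,\dots,\ell_r$ be affine functions with unit gradients, and let $S=\sum_i\ell_i^{-2}$. For every $a>0$,
$$\int e^{-a^2S/2}\,d\gamma\ge e^{-ar}.$$

The proof is in Appendix A.

For $A\succeq0$, let $\psi_{z,A}$ be the density of $\mathcal N(z,(I+A)^{-1})$ with respect to $\gamma$. The second tool says that the number of moments needed to integrate $\psi_{z,A}$ is governed by the trace of $A$.

**Lemma 3.2 (Gaussian test functions).** There is an absolute constant $C_2$ with the following property. Let $T\ge\max\{n,2\}$, and let $m\ge C_2T\ln T$ be even. Let $\mu$ be $m$-matching on $\mathbb R^n$, and let $\mu_0$ be its restriction to $\{|x|\le100\sqrt m\}$. If $\operatorname{tr}A\le T$ and $|z|\le2\sqrt T$, then
$$\Big|\int\psi_{z,A}\,d\mu_0-1\Big|\le\frac1T.$$

The proof is in Appendix B.

The learner needs a version of Theorem 1.4 in which the shared mass stays away from the hyperplanes.

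**Theorem 3.3 (Overlap with a margin).** Let $1<\alpha\le e^K$ and $m=m(\alpha)$. Let $\ell_1,\dots,\ell_r$ be affine functions on $\mathbb R^n$ with unit gradients, where $0\le r,n\le K$. For $b\in\{\pm1\}^r$, put
$$C_b:=\{x:\ |x|\le m,\ \ b_i\ell_i(x)\ge1/m\text{ for all }i\}.$$
There are weights $\omega_b\ge0$ with $\sum_b\omega_b\ge1/\alpha$ such that every $m$-matching $\mu$ satisfies $\mu(C_b)\ge\omega_b$ for all $b$.

Theorem 1.4 follows by projecting onto the span of the normals, and replacing $\alpha$ by $e^K$ if it is larger.

The proof has three steps. Lemma 3.4 finds many points where $S$ is small. Lemma 3.5 covers those points by Gaussian posteriors. Lemma 3.6 shows that each posterior forces mass into one cell.

*Proof.* Put $L=\ln\alpha$ and $\Lambda=220m_*$. Choose an integer $T=O(\Lambda\ln\Lambda)$ with $T\ge\Lambda$ and $T\ge217\Lambda\ln T$, and put $R=\sqrt{24\ln T}$. For $C_1$ large, Lemma 3.2 applies with this $T$, and $100\sqrt m\le m$.

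**Lemma 3.4 (Many points have small $S$).** The set $G=\{S\le\Lambda,\ |x|^2\le\Lambda\}$ has $\gamma(G)\ge e^{-0.3L}$.

*Proof.* Let $\xi=L/10$ and $a=\xi/K$. Since $\Lambda\ge20K^2/L+200K^2/L^2$, we have $a^2\Lambda/2\ge\xi+1$. With $p=\gamma(S\le\Lambda)$, Lemma 3.1 gives $e^{-\xi}\le p+(1-p)e^{-\xi-1}$. Hence
$$p\ge\frac{e-1}{e^{\xi+1}-1}\ge e^{-2\xi}.$$
Next, $\gamma(|x|^2>\Lambda)\le2^{n/2}e^{-\Lambda/4}\le e^{-\Lambda/8}$. As $m_*\ge\max\{L,1/L\}$, we have $\Lambda/8\ge3\xi+1/\xi$. So $e^{-\Lambda/8}\le\xi e^{-3\xi}\le e^{-2\xi}-e^{-3\xi}$, and the claim follows by subtraction. ∎

Consider the following experiment. Draw $x\sim\gamma$. For each $i$ in turn, observe $O_{i,t}=\ell_i(x)+g_{i,t}$ for $t=1,2,\dots$, where the $g_{i,t}$ are independent standard Gaussians. Stop at the first time $t=T_i$ with
$$|O_{i,1}+\dots+O_{i,t}|\ge2R\sqrt t,$$
and let $b_i$ be the sign of this sum. Abort if more than $T$ observations are needed in total.

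Below, $s$ ranges over the transcripts that are not aborted, and $b(s)$ is the resulting sign pattern. Stopping depends only on the observations. So the density of $s$ given $x$ is
$$p(s\mid x)=\prod_i\prod_{t\le T_i}(2\pi)^{-1/2}e^{-(O_{i,t}-\ell_i(x))^2/2}.$$
Let $p(s)=\int p(s\mid x)\,d\gamma(x)$. The posterior $\gamma_s$ of $x$ is Gaussian, with some mean $z_s$, and
$$p(s\mid x)=p(s)\,\psi_{z_s,A_s}(x),\qquad A_s=\sum_iT_iw_iw_i^\top,\qquad\operatorname{tr}A_s\le T.\tag{3.1}$$
Define the compact convex set
$$Q_s:=\{x:\ |x|^2\le\Lambda,\ \ b_i\ell_i(x)\ge R/\sqrt{T_i}\text{ for all }i\}.$$

**Lemma 3.5 (The experiment succeeds on $G$).** We have $\int\gamma_s(Q_s)\,p(s)\,ds\ge(1-1/T)\,\gamma(G)$.

*Proof.* The left side is the probability that the experiment is not aborted and $x\in Q_s$. Independently of $x$, with probability at least $1-2KTe^{-R^2/2}\ge1-1/T$, we have $|g_{i,1}+\dots+g_{i,t}|\le R\sqrt t$ for all $i$ and all $t\le T$.

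Suppose this holds and $x\in G$. Then $T_i\le\lceil9R^2/\ell_i(x)^2\rceil$, so $\sum_iT_i\le9R^2\Lambda+K\le T$. At the stopping time, $b_iT_i\ell_i(x)\ge2R\sqrt{T_i}-R\sqrt{T_i}$. Thus $x\in Q_s$. ∎

**Lemma 3.6 (Each posterior forces mass into its cell).** For every $s$ and every $m$-matching $\mu$,
$$\int_{C_{b(s)}}\psi_{z_s,A_s}\,d\mu\ge(1-2/T)\,\gamma_s(Q_s)^3.$$

*Proof.* We may assume $Q_s\ne\emptyset$. Let $\Gamma=(I+A_s)^{-1}$. Let $z$ be the point of $Q_s$ closest to $z_s$ in the norm $|\Gamma^{-1/2}\cdot|$, and let $\Delta$ be the distance. By Lemma 3.2, the measure $\nu=\psi_{z,A_s}\mu_0$ has mass at least $1-1/T$.

This measure also has Gaussian tails. Let $v^\top\Gamma v\le1$ and $0\le\tau\le R$. Then $|z+\tau\Gamma v|\le\sqrt\Lambda+R\le2\sqrt T$, so Markov's inequality and Lemma 3.2 give
$$\nu\{\langle v,x-z\rangle>\tau\}\le e^{-\tau^2}\!\int e^{\tau\langle v,x-z\rangle}d\nu=e^{-\tau^2+\tau^2v^\top\Gamma v/2}\!\int\psi_{z+\tau\Gamma v,A_s}\,d\mu_0\le2e^{-\tau^2/2}.\tag{3.2}$$

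Since $\Gamma^{-1}\succeq T_iw_iw_i^\top$, we may take $v=-b_i\sqrt{T_i}\,w_i$ and $\tau=R/2$. Outside a set of $\nu$-mass at most $2Ke^{-R^2/8}\le1/T$, every $i$ then has $b_i\ell_i(x)\ge R/(2\sqrt{T_i})\ge1/m$. Hence $\nu(C_{b(s)})\ge1-2/T$. This proves the lemma when $\Delta=0$.

Now let $\Delta>0$, and put $v=\Gamma^{-1}(z-z_s)/\Delta$, so that $v^\top\Gamma v=1$. By convexity, $Q_s\subseteq\{\langle v,x-z_s\rangle\ge\Delta\}$. Therefore $\gamma_s(Q_s)\le\frac12e^{-\Delta^2/2}$. On the other hand,
$$\psi_{z_s,A_s}(x)=\psi_{z,A_s}(x)\,e^{-\Delta\langle v,x-z\rangle-\Delta^2/2}.$$
By (3.2), the part of $C_{b(s)}$ where $\langle v,x-z\rangle\le2$ has $\nu$-mass at least $1-2/T-2e^{-2}\ge1/2$. Using $2\Delta\le1+\Delta^2$, we obtain
$$\int_{C_{b(s)}}\psi_{z_s,A_s}\,d\mu\ge\tfrac12e^{-2\Delta-\Delta^2/2}\ge\tfrac1{2e}e^{-3\Delta^2/2}\ge\gamma_s(Q_s)^3.\qquad∎$$

To finish the proof of the theorem, set
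$$\omega_b:=(1-2/T)\int_{b(s)=b}\gamma_s(Q_s)^3\,p(s)\,ds.$$
These weights do not depend on $\mu$. For every $x$ we have $\int p(s\mid x)\,ds\le1$. So (3.1) and Lemma 3.6 give
$$\mu(C_b)\ge\int_{b(s)=b}\int_{C_b}p(s\mid x)\,d\mu(x)\,ds\ge\omega_b.$$
By Jensen's inequality and Lemmas 3.4 and 3.5,
$$\sum_b\omega_b\ge(1-2/T)(1-1/T)^3\gamma(G)^3\ge(1-5/T)\,e^{-0.9L}\ge e^{-L}.$$
The last step uses $T\ge220/\min\{L,1\}$. ∎

## 4 Proper Learning of Boolean Functions of Halfspaces

In this section $1+\varepsilon\le\alpha\le e^K$, and all parameters are those of Algorithm 1. Its last step uses the following result.

**Fact 4.1 ([TV26, Theorem 1.2]).** Let $K\ge1$ and $\varepsilon,\delta\in(0,1/2)$. Given labeled samples with marginal $\mathcal N(0,I_n)$, one can find, with probability at least $1-\delta$, a hypothesis in $\mathcal C_K$ of error at most $\mathrm{OPT}_K+\varepsilon$. The run-time is $\big(n^{O(K^2\log(1/\varepsilon)/\varepsilon^2)}+(K/\varepsilon)^{O(K^3/\varepsilon^{2.5})}\big)\log(1/\delta)$.

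### 4.1 Reducing to a Low-Dimensional Search Space

**Theorem 4.2 (Resampling directions of low influence).** Let $f\in\mathcal C_K$ have unit normals $w_1,\dots,w_K$. If a subspace $V$ satisfies $\sum_iw_i^\top\mathbf M(V)w_i\le\eta$, then some $h\in\mathcal C_{K,V}$ has
$$\mathrm{err}_D(h)\le\alpha\cdot\mathrm{err}_D(f)+\varepsilon/4.$$

*Proof.* Let $x'$ be an independent standard Gaussian, and let $\tilde x=x_V+x'_{V^\perp}$. For each fixed $x'$, the map $x\mapsto f(\tilde x)$ lies in $\mathcal C_{K,V}$. It therefore suffices to bound $\Pr[f(\tilde x)\ne y]$.

*Step 1: conditioning.* Let $\mathbf W=\sum_i(w_i)_{V^\perp}(w_i)_{V^\perp}^\top$. Let $U\subseteq V^\perp$ be the span of its eigenvectors with eigenvalue at least $\sigma^2$, and let $\Pi_U$ be the projection onto $U$. Then $\dim U\le K$, and each $w_i$ has a component of norm at most $\sigma$ orthogonal to $V+U$. Also,
$$\operatorname{tr}(\Pi_U\mathbf M(V))\le\operatorname{tr}(\mathbf W\mathbf M(V))/\sigma^2\le\eta/\sigma^2.$$

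Let $u=\rho x_V+\sigma g$, where $g$ is an independent standard Gaussian in $V$. Put $z=x_U$, $z'=x'_U$ and $f_u(z)=f(\rho u+z)$. Let $\kappa=\varepsilon/m^3$, and let $F$ be the event that $|\ell_i(x)-\ell_i(\rho u+z)|>\kappa$ for some $i$. Each of these differences is a centered Gaussian of variance at most $2\sigma^2$. Hence
$$\Pr[F]\le2Ke^{-m^2/(4\varepsilon^2)},\qquad\Pr[f(x)\ne f_u(z)]\le\Pr[F]+K\kappa.\tag{4.1}$$
The pairs $(u,x)$ and $(u,\tilde x)$ have the same law, so the second bound also holds for $\Pr[f(\tilde x)\ne f_u(z')]$.

*Step 2: both labels match moments.* Let $p_\pm=\Pr[y=\pm1\mid u]$ and $p(u)=\min\{p_+,p_-\}$. Let $\mu_\pm$ be the law of $z$ given $u$ and $y=\pm1$. Its density with respect to $\gamma$ is $(1\pm Y_u)/(2p_\pm)$, where $Y_u(z)=\mathbb E[y\mid u,z]$.

Let $\beta(u)$ be the $L_2$ norm of the part of $Y_u$ in Hermite degrees $1,\dots,m$. If $p(u)>e^{2m}\beta(u)$, then both $\mu_+$ and $\mu_-$ are $m$-matching.

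Choose a basis of $V^\perp$ that extends a basis of $U$. Since $\mathbb E[H_I(x_V)\mid u]=\rho^{|I|}H_I(u)$,
$$\mathbb E\,\beta(u)^2=\sum_I\ \sum_{\substack{J\text{ supported on }U\\1\le|J|\le m}}\rho^{2|I|}c_{IJ}^2\le\operatorname{tr}(\Pi_U\mathbf M(V))\le\eta/\sigma^2.\tag{4.2}$$

*Step 3: the cells.* Call an index $i$ *active* if $|(w_i)_U|>m\kappa$. Call $u$ *regular* if $|\ell_i(\rho u)|>2m^2\kappa$ for every inactive $i$. For such an index, $\ell_i(\rho u)$ has standard deviation at least $1/2$. So $u$ is irregular with probability at most $4Km^2\kappa\le\varepsilon/25$. Call $u$ *good* if it is regular and $p(u)>e^{2m}\beta(u)$.

Fix a good $u$, and let $\alpha_0=(1+\alpha)/2$. Apply Theorem 3.3 on $U$, with ratio $\alpha_0$, to the functions $z\mapsto\ell_i(\rho u+z)/|(w_i)_U|$ for active $i$.

On each resulting cell $C_b$, every $\ell_i(\rho u+z)$ has constant sign and absolute value greater than $\kappa$. For active $i$ this follows from the margin, and for inactive $i$ it follows from $|z|\le m$. Thus $f_u$ is constant on $C_b$. Moreover, $f(x)=f_u(z)$ whenever $z\in C_b$ and $F$ does not occur.

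Given $u$, each label appears in $C_b$ with probability at least $p(u)\omega_b$, and $f_u$ errs on one of the two. Summing over $b$ and averaging over $u$ gives
$$\mathbb E\big[p(u)\mathbf 1\{u\text{ good}\}\big]\le\alpha_0\big(\mathrm{err}_D(f)+\Pr[F]\big).\tag{4.3}$$

*Step 4: the cost of resampling.* Given $u$, the vector $z'$ is independent of $y$ and has law $p_+\mu_++p_-\mu_-$. Therefore
$$\Pr[f_u(z')\ne y\mid u]-\Pr[f_u(z)\ne y\mid u]=p_+p_-\Big(\int f_u\,d\mu_+-\int f_u\,d\mu_-\Big).$$
This is always at most $2p(u)$. For good $u$ it is at most $2(1-1/\alpha_0)p(u)$, because both measures give mass at least $\omega_b$ to each $C_b$. For regular $u$ that is not good, it is at most $2e^{2m}\beta(u)$.

We average over $u$, and use (4.1)–(4.3) and $2(\alpha_0-1)=\alpha-1$:
$$\Pr[f(\tilde x)\ne y]\le\alpha\cdot\mathrm{err}_D(f)+(\alpha+1)\Pr[F]+2K\kappa+\frac{\varepsilon}{25}+\frac{2e^{2m}\sqrt\eta}{\sigma}.$$
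The last term equals $\varepsilon/10$. Since $\alpha\le e^K$ and $m\ge10^4K$, the terms $(\alpha+1)\Pr[F]$ and $2K\kappa$ are each at most $\varepsilon/100$. ∎

### 4.2 Finding the Subspace and Searching It

**Lemma 4.3 (Estimating the influence matrix).** Let $V$ be a subspace and $\delta'\in(0,1/2)$. In time $d^{O(m)}(\dim V+2)^{\mathrm{poly}(m/\varepsilon)}\log(1/\delta')$, one can compute a symmetric matrix $\widehat{\mathbf M}$ that vanishes on $V$ and satisfies $\|\widehat{\mathbf M}-\mathbf M(V)\|_{\mathrm{op}}\le\theta$ with probability at least $1-\delta'$.

*Proof.* Let $\zeta=\theta/(3m)$ and $k=\lceil2\sigma^{-2}\ln(2/\zeta)\rceil=\mathrm{poly}(m/\varepsilon)$. The terms of $P_V$ with $|I|>k$ have total $L_2$ norm at most $\rho^k\le\zeta/2$.

At most $n_0=(\dim V+1)^k(d+1)^m$ coefficients remain. Each $c_{IJ}$ is the mean of $yH_IH_J$, which has second moment one. Estimate each to within $\zeta/(2\sqrt{n_0})$ by a median of means. The resulting polynomial $\widehat P$ satisfies $\|\widehat P-P_V\|_2\le\zeta$.

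Define $\widehat{\mathbf M}$ from $\widehat P$ as $\mathbf M(V)$ is defined from $P_V$. For a unit vector $v\in V^\perp$, we have $\|\partial_vP_V\|_2\le\sqrt m$ and $\|\partial_v(\widehat P-P_V)\|_2\le\sqrt m\,\zeta$. Hence $|v^\top(\widehat{\mathbf M}-\mathbf M(V))v|\le3m\zeta=\theta$. ∎

*Proof of Theorem 1.2.* If $\alpha>e^K$, use ratio $e^K$, which leaves $m_*$ unchanged. If $\alpha<1+\varepsilon$, use ratio $1+\varepsilon$ and accuracy $\varepsilon/2$. This suffices because $\mathrm{OPT}_K\le1/2$, and it does not increase $m_*$.

So assume $1+\varepsilon\le\alpha\le e^K$. Since $(1+\alpha)/2\ge\sqrt\alpha$, we have $m=O(m_*\log^2(2m_*))\le\mathrm{poly}(K/\varepsilon)$. Run Algorithm 1 with fresh samples in each round and $\delta'=\delta/(2N)$. Assume that all the estimates succeed.

The subspaces $U_t$ are mutually orthogonal. The quadratic form of $\mathbf M(V_t)$ is at least $\theta$ on unit vectors of $U_t$, so $\dim U_t\le m/\theta$. Hence
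$$\dim V_N\le Nm/\theta=e^{O(m)}\varepsilon^{-O(1)}.$$

Fix $f\in\mathcal C_K$ with $\mathrm{err}_D(f)\le\mathrm{OPT}_K+\varepsilon/(4\alpha)$. By orthogonality, some round $t$ has $\sum_i|(w_i)_{U_t}|^2\le K/N$. The quadratic form of $\mathbf M(V_t)$ is at most $m$ on all unit vectors, and at most $3\theta$ on those orthogonal to $U_t$. Therefore
$$\sum_iw_i^\top\mathbf M(V_t)w_i\le2mK/N+6K\theta\le\eta.$$
By Theorem 4.2, some $h\in\mathcal C_{K,V_t}\subseteq\mathcal C_{K,V_N}$ has error at most $\alpha\cdot\mathrm{OPT}_K+\varepsilon/2$. The projection $x_{V_N}$ is a standard Gaussian in $V_N$. So Fact 4.1, with failure probability $\delta/2$, returns a proper hypothesis of error at most $\alpha\cdot\mathrm{OPT}_K+\varepsilon$.

By the dimension bound, the rounds take time $d^{O(m)}2^{\mathrm{poly}(K/\varepsilon)}\log(1/\delta)$ in total. The last step takes time $2^{\mathrm{poly}(K/\varepsilon)}\log(1/\delta)$. The inequality $ab\le a^2+b^2$ gives the stated form. ∎

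## 5 Statistical Query Lower Bound

An SQ algorithm submits functions $\phi(x,y)\in[-1,1]$ and receives $\mathbb E_D\phi$ up to a tolerance $\tau$. We follow the hidden-direction method of [DKS17, DKPZ21]. Periodic labels are a familiar source of hardness [DKR23]. Here we choose the period according to $\alpha$.

**Lemma 5.1 (A one-dimensional instance).** Let $K\ge2$ and $\alpha>1$. There are a positive integer $k=\Omega(m_*)$ and functions $g:\mathbb R\to[-1,1]$ and $f:\mathbb R\to\{\pm1\}$ such that:

- $g$ is orthogonal in $L_2(\gamma)$ to all polynomials of degree less than $k$;
- $f$ has at most $K$ sign changes;
- $\int fg\,d\gamma\ge1-\alpha^{-3/2}$.

*Proof.* Let $C_3$ be a large constant. The Hobby–Rice theorem [HR65] says that any $K$ integrable functions on an interval are orthogonal to some $\pm1$-valued function with at most $K$ sign changes. If $m_*\le C_3K$, apply it, through the Gaussian quantile map, to $1,t,\dots,t^{K-1}$. Take $g=f$ and $k=K$.

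Otherwise $L=\ln\alpha<K$ and $m_*=K^2/\min\{L,L^2\}$. Put $R=3K/\sqrt{m_*}$. Then
$$\gamma(|t|>R)\le\min\{e^{-R^2/2},\,e^{-\sqrt{2/\pi}\,R}\}\le e^{-2L}.$$
Let $\omega=\pi(K-1)/(2R)\ge\sqrt{m_*}/4$, and let $s(t)=\operatorname{sign}\sin(\omega(t+R))$. It has exactly $K$ sign changes in $[-R,R]$, including both endpoints. Let $f=s$ on this interval. On each remaining ray, let $f$ be a constant that has nonnegative correlation with $s$ there. Then $\int fs\,d\gamma\ge1-e^{-2L}$.

Let $k=\lfloor\omega^2/16\rfloor$. The part of $e^{i\xi t}$ of Hermite degree less than $k$ has squared norm
$$e^{-\xi^2}\sum_{j<k}\xi^{2j}/j!\le2^ke^{-\xi^2/2}.$$
Summing over the Fourier series of $s$, the same part of $s$ has norm at most $2^{k/2+1}e^{-\omega^2/4}$. Gaussian hypercontractivity gives $\|q\|_2\le3^k\|q\|_1$ when $\deg q<k$. For these $q$, and $C_3$ large,
$$\Big|\int sq\,d\gamma\Big|\le\zeta\|q\|_1,\qquad\zeta:=e^{-\omega^2/8}\le e^{-m_*/128}.$$

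By Hahn–Banach, some $s_0$ with $\|s_0\|_\infty\le\zeta$ has the same moments as $s$ in degrees less than $k$. Take $g=(s-s_0)/(1+\zeta)$, so that $|g-s|\le2\zeta$. Since $m_*\ge\max\{C_3,C_3L,1/L\}$, we have $2\zeta\le\frac L2e^{-2L}\le e^{-3L/2}-e^{-2L}$. This gives the third property. ∎

*Proof of Theorem 1.3.* For large $d$, a random choice gives $d^k$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. For each such $v$, let $D_v$ have Gaussian marginal and $\mathbb E[y\mid x]=g_v(x):=g(\langle v,x\rangle)$.

Under $D_v$ we have $\mathrm{OPT}_K\le\alpha^{-3/2}/2$. So a successful learner has error at most
$$\tfrac12\alpha^{-1/2}+\varepsilon\le\tfrac12-\min\{\ln\alpha,1\}/12.$$

Let $\tau=d^{-k/16}$. For $v\ne v'$, the Hermite expansion of $g$ gives $|\mathbb E\,g_vg_{v'}|\le d^{-k/4}\le\tau^2/2$. Suppose a function bounded by one has absolute correlation above $\tau$ with $j$ of the $g_v$. Cauchy–Schwarz gives $j\tau\le\sqrt{j+j^2\tau^2/2}$, so $j\le2/\tau^2$.

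Consider an algorithm that makes at most $d^{k/2}$ queries, each of tolerance at least $\tau$, and fix its random bits. Answer each query $\phi_0(x)+y\phi_1(x)$ with $\mathbb E\phi_0$. For all but $2(d^{k/2}+1)/\tau^2=o(d^k)$ choices of $v$, these answers are valid for $D_v$ and the output has error at least $(1-\tau)/2$. Averaging over the random bits, for some $v$ the algorithm succeeds with probability $o(1)$. ∎

## Appendix A: Gaussian Polarization

**Fact A.1 (Euler–Jacobi; [GH78, p. 671], [MO26a, Lemma 3.1]).** Let $h=(h_1,\dots,h_r)$ be quadratic polynomials on $\mathbb C^r$ with exactly $2^r$ common zeros, at each of which $\det Dh\ne0$. Then $\sum_{h(x)=0}q(x)/\det Dh(x)=0$ for every polynomial $q$ of degree at most $r-1$.

*Proof of Lemma 3.1.* The case $r=0$ is trivial. The integral depends only on the thresholds and the Gram matrix of the gradients $w_i$, and it is continuous in them. So assume that $w_1,\dots,w_r$ form a basis of $\mathbb R^r$, with dual basis $w_1^*,\dots,w_r^*$. Define
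$$v(x)=\sum_i\frac{w_i}{\ell_i(x)},\qquad\Phi_a(x)=x-av(x),\qquad J(x)=\det D\Phi_a(x)=\det\Big(I+a\sum_i\frac{w_iw_i^\top}{\ell_i(x)^2}\Big).$$

Fix $z\in\mathbb R^r$. On each of the $2^r$ open cells, the function $|x-z|^2/2-a\sum_i\ln|\ell_i(x)|$ is strictly convex. It tends to infinity at the boundary and at infinity. So $\Phi_a(x)=z$ has exactly one solution in each cell, and $\Phi_a$ maps each cell diffeomorphically onto $\mathbb R^r$.

These solutions are the common zeros of $h_i(x)=\ell_i(x)\langle w_i^*,x-z\rangle-a$. There are no other complex zeros. Indeed, the imaginary part $b$ of a zero satisfies $|b|^2=-a\sum_i\langle w_i,b\rangle^2/|\ell_i(x)|^2$, which forces $b=0$.

At a zero, $\nabla h_i=\ell_i\cdot(D\Phi_a)w_i^*$. Hence $\det Dh$ is a nonzero constant times $J\prod_i\ell_i$. Let $Z(z)=\sum_{\Phi_a(x)=z}1/J(x)$, and let $\mathbb E_z$ average over the solutions with weights $1/(Z(z)J(x))$. Fact A.1, applied to products of all but one or two of the $\ell_i$, gives
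$$\mathbb E_z[\ell_i^{-1}]=0,\qquad\mathbb E_z[\ell_i^{-1}\ell_j^{-1}]=0\quad(i\ne j).$$

Divide the identity $\ell_i(x)=\ell_i(z)+a\sum_j\langle w_i,w_j\rangle/\ell_j(x)$ by $\ell_i(x)$ and average. This gives $\mathbb E_z[\ell_i^{-2}]=1/a$. Since $x=z+av(x)$, it follows that
$$\mathbb E_zv=0,\qquad\mathbb E_zS=r/a,\qquad\mathbb E_z|x|^2=|z|^2+ar.\tag{A.1}$$

We next show that $Z\ge1$ almost everywhere. Let $\phi\ge0$ be smooth with compact support, and put $I(a)=\int\phi(\Phi_a(x))\,dx=\int\phi Z\,dz$. The solutions depend continuously on $(a,z)$. So, locally in $a>0$, the first integrand is supported in a compact set that avoids the hyperplanes. We may therefore differentiate:
$$I'(a)=-\int\langle\nabla\phi(z),\mathbb E_zv\rangle\,Z(z)\,dz=0.$$
Letting $a\to0$, Fatou's lemma gives $\int\phi Z\ge\int\phi$, as required.

Finally, change variables on each cell, and apply Jensen's inequality and (A.1):
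$$\int e^{-a^2S/2}d\gamma=(2\pi)^{-r/2}\!\int Z(z)\,\mathbb E_z\big[e^{-(|x|^2+a^2S)/2}\big]dz\ge(2\pi)^{-r/2}\!\int e^{-|z|^2/2-ar}dz=e^{-ar}.\qquad∎$$

## Appendix B: Gaussian Test Functions

We first treat exponentials. For complex vectors, $\zeta\cdot x$ denotes the bilinear product.

**Lemma B.1.** Let $m\ge\max\{n,2\}$ be even. Let $\mu$ be $m$-matching on $\mathbb R^n$, and let $\mu_0$ be its restriction to $\{|x|\le100\sqrt m\}$. For $\zeta\in\mathbb C^n$ with $|\zeta|\le\sqrt m/100$,
$$\Big|\int e^{\zeta\cdot x}d\mu_0-\int e^{\zeta\cdot x}d\gamma\Big|\le e^{-m}.$$

*Proof.* Let $B=100\sqrt m$ and $q(x)=\sum_{j<m}(\zeta\cdot x)^j/j!$. We have $|\zeta\cdot x|\le m|x|/B$. Bounding the omitted terms when $|x|\le B$, and the retained terms when $|x|>B$, gives
$$\big|e^{\zeta\cdot x}\mathbf 1\{|x|\le B\}-q(x)\big|\le(e|x|/B)^m.$$
Since $\int|x|^{2m}d\gamma\le(3m)^m$, moment matching gives $\int|x|^md\mu\le2(3m)^{m/2}$. So the right side has $\mu$-integral at most $2e^{-3m}$.

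Next, $\|q\|_2\le\|e^{|\zeta\cdot x|}\|_2\le4e^{2|\zeta|^2}$. Hence $|\int q\,d\mu-\int q\,d\gamma|\le4e^{-2m+m/5000}$.

Finally, $\int q\,d\gamma=\sum_{j<m/2}(\zeta\cdot\zeta/2)^j/j!$. This differs from $\int e^{\zeta\cdot x}d\gamma=e^{\zeta\cdot\zeta/2}$ by at most $10^{-2m}e^{m/2}\le e^{-3m}$. The three errors sum to at most $e^{-m}$. ∎

*Proof of Lemma 3.2.* Rotate so that $A$ is diagonal, with entries $\lambda_j$. Then
$$\psi_{z,A}(x)=e^{z\cdot x-|z|^2/2}\prod_j\phi_j(x_j),\qquad\phi_j(t)=\sqrt{1+\lambda_j}\,e^{-\lambda_j(t-z_j)^2/2}.$$
Each $\phi_j$ has mean one under $\mathcal N(z_j,1)$.

Let $\xi=1/(10T^2)$, and choose $R_0=O(\sqrt{\ln T})$ with $2\sqrt{1+T}\,e^{-R_0^2/2}\le\xi$. For a standard Gaussian $g$, define the real function
$$u_j(t)=\xi+\sqrt{1+\lambda_j}\ \mathbb E\big[e^{i\sqrt{\lambda_j}\,g(t-z_j)}\mathbf 1\{|g|\le R_0\}\big].$$
Without the indicator, the second term would equal $\phi_j(t)$. So $0\le\phi_j\le u_j\le\phi_j+2\xi$, and hence
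$$\prod_ju_j-2\xi\sum_j\prod_{l\ne j}u_l\ \le\ \prod_j\phi_j\ \le\ \prod_ju_j.$$
Multiplying by $e^{z\cdot x-|z|^2/2}$ gives functions $\psi^-\le\psi_{z,A}\le\psi^+$. Each $u_j$ has mean in $[1,1+2\xi]$ under $\mathcal N(z_j,1)$, and $2\xi n\le1/(5T)$. Therefore $|\int\psi^\pm d\gamma-1|\le1/(2T)$.

Each $\psi^\pm$ is an integral of exponentials $e^{\zeta\cdot x}$ against a complex measure in $\zeta$. That measure has total variation at most
$$(1+2\xi n)\prod_j\big(\sqrt{1+\lambda_j}+\xi\big)\le e^{T+2}.$$
It is supported on $|\zeta|^2\le|z|^2+R_0^2\operatorname{tr}A\le(4+R_0^2)T$, which is at most $m/10^4$ for $C_2$ large. By Lemma B.1,
$$\Big|\int\psi^\pm d\mu_0-\int\psi^\pm d\gamma\Big|\le e^{T+2-m}\le\frac1{2T}.$$
Since $\mu_0$ is a nonnegative measure, $\int\psi_{z,A}\,d\mu_0$ lies between $1-1/T$ and $1+1/T$. ∎
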